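\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\QX}{Q_{\scriptscriptstyle X}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\allowdisplaybreaks

\title{Optimal Smoothers and Learning Rates for\\
Recursive Conditional Kernel Mean Estimation}
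\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional kernel mean map can be estimated from a data stream by a
local averaging recursion, in which the user is free to choose a new smoother
and a new learning rate at every step. In this paper we determine the best
use of this freedom when nothing is known about the input distribution. We
consider $\beta$-H\"older maps on a $p$-dimensional compact metric space.
First, we give a formula, exact up to constant factors at every sample size,
for the worst-case $L_2$ risk of box smoothers with nonincreasing gains and
bandwidths. Then we prove that these smoothers form a complete class: every
nonincreasing risk bound met by some smoother sequence is met, up to a
constant factor, by one of them. The best rate that can be guaranteed along
the whole stream is $n^{-2\beta/(4\beta+p)}$, which is the minimax rate of a
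problem with $2\beta$ more dimensions. The customary square summability of
the gains reduces the best exponent to half of the minimax one, and learning
rates $1/n$ give only a logarithmic rate. If the sample size is known in
advance, the same recursion attains the minimax rate $n^{-2\beta/(2\beta+p)}$
with no logarithmic loss. The results are applied to Euclidean, manifold
valued and functional inputs.
\end{abstract}

\section{Introduction}

A {\em conditional kernel mean embedding} represents the law of an output $Y$
given an input $X$ by an element of a {\em reproducing kernel Hilbert space}
(RKHS), see \citep{song2009,park2020}. If $\ell$ is the kernel on the outputs,
the object to be learned is the {\em conditional kernel mean map}
$\mu_*(x)=\EE[\,\ell(\cdot,Y)\,|\,X=x\,]$. \citet{tamas2024} proposed to
estimate it by $\mu_1(x)\doteq\ell(\cdot,Y_1)$ and
\begin{equation}\label{eq:source}
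\mu_n(x)\doteq\big(1-a_nk_n(x,X_n)\big)\,\mu_{n-1}(x)
 +a_nk_n(x,X_n)\,\ell(\cdot,Y_n),
\end{equation}
where $(a_n)$ are {\em learning rates} and $(k_n)$ are {\em smoothers} on a
metric input space. Their smoothers are very general: they need not be radial,
and they may change their shape from one step to the next. This raises a
question of design. {\em Which smoother sequences are the best, and how fast
can the recursion converge, if the input distribution is arbitrary?} We answer
both parts of the question up to constant factors.

\paragraph{Related works}
For real outputs and Euclidean inputs, recursion \eqref{eq:source} is due to
\citet{revesz1973,revesz1977}. Its universal consistency is studied in
\citep{gyorfi1997} and \citep[Chapter 25]{gyorfi2002}. The convergence rates
that we know of depend on the input density $f$. The closest results are those
of \citet{mokkadem2009}, who show on the real line that the recursion has the
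pointwise rate of the Nadaraya--Watson estimate, provided that $\lim na_n$ is
finite and exceeds a multiple of the unknown $1/f(x)$. They point out that such
a condition is inherent in the method, and remove it by averaging the iterates.
Batch estimates do not have this difficulty. On a $p$-dimensional cube they
attain the minimax rate $n^{-2\beta/(2\beta+p)}$, for $\beta\le1$, uniformly
over all input distributions, see \citep{stone1982} and
\citep[Chapters 3--5]{gyorfi2002}. Rates for regularized batch estimates of
$\mu_*$ are given in \citep{li2022}.

A gap between known and unknown sample sizes was found by \citet{ge2019} for
the last iterate of stochastic gradient descent in finite dimensional least
squares. The conflict behind it, that rarely excited directions need large
steps while frequently excited ones need small steps, is also at work here.
Recent studies of learning rate schedules for linear and kernel regression
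include \citep{colomban2026,li2026,meterez2026}. In that setting the features
are fixed and a scalar sequence is tuned. In \eqref{eq:source} a function of
two variables is tuned at every step, and a lower bound has to cover all such
choices.

\paragraph{Contributions}
Our first result, Theorem \ref{thm:box}, is a {\em two-sided finite sample
formula} for the worst-case risk of the recursion with box smoothers. Our main
result, Theorem \ref{thm:complete}, is a {\em complete class theorem}: box
smoothers whose gain equals the $2\beta$-th power of the bandwidth match the
nonincreasing guarantees of any smoother sequence, at all sample sizes
simultaneously. Together, the two theorems describe every attainable learning
curve. Theorem \ref{thm:rates} gives the following consequences.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Choice of smoothers and learning rates & Worst-case risk\\
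\hline\hline
Best choice for a known sample size & $n^{-2\beta/(2\beta+p)}$\\
Best choice for the whole stream & $n^{-2\beta/(4\beta+p)}$\\
Best choices with square summable gains & any exponent below $\beta/(2\beta+p)$\\
Box smoothers tuned as in \citep{tamas2024} & $1/\log n$\\
\hline
\end{tabular}
\end{center}
To our knowledge, these are the first distribution-free rates for the
recursion and the first lower bounds that are specific to it and cover all
smoothers, even for real outputs on an interval.

Section 2 introduces the framework, Section 3 contains the main results, and
Section 4 verifies our geometric assumption in three examples. Two technical
proofs are in the appendices.

\paragraph{Applications}
In reinforcement learning, system identification and signal processing an
estimate is typically queried while the data are still arriving, and some
parts of the input space are visited far less often than others. The second
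row of the table describes this situation, and it is attained by an explicit
tuning rule. The first row applies to a single pass over a stored dataset.

\section{Recursive Estimators and Their Risk}

In this section we define the class of recursions under study, and show that
their risk controls two simple functionals of their weights.

\subsection{Statistical Framework}

Let $(X,Y)$ be a random pair in $\BX\times\BY$ with distribution $Q$ and input
marginal $\QX$. Here $(\BX,d)$ is a metric space, whose open balls are denoted
by $B(x,r)$, and $\BY$ is a measurable space with a positive definite kernel
$\ell$ and corresponding RKHS $\CG$. Throughout the paper we assume:
\begin{itemize}
\item[A1] {\em The pairs $(X_i,Y_i)$, $i\in\NN$, are independent with common
distribution $Q$.}
\item[A2] {\em Space $\CG$ is separable, $\ell$ is measurable, $\ell(y,y)\le1$
for all $y$, and the feature map $y\mapsto\ell(\cdot,y)$ is not constant.}
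\item[A3] {\em Space $\BX$ is compact, with diameter less than $1$. There are
$p>0$, $c_0\ge1$ and Borel probability measures $\lambda$ and $\nu$, the latter
with support $S$, such that for $0<r\le1$
\begin{equation*}
\lambda(B(x,r))\ge r^p/c_0\quad(x\in\BX),\qquad
r^p/c_0\le\nu(B(x,r))\le c_0\,r^p\quad(x\in S).
\end{equation*}}
\end{itemize}
Assumption A3 says that the space is at most $p$-dimensional and has a
$p$-dimensional part. It does not restrict $\QX$. The bound on the diameter is
only a choice of units.

Fix $\beta\in(0,1]$ and $L>0$. Let $\CD$ be the class of all distributions $Q$
for which the conditional kernel mean map has a version with
\begin{equation}
\norm{\mu_*(x)-\mu_*(z)}_\CG\le L\,d(x,z)^\beta\qquad\text{for all }x,z\in\BX.
\end{equation}
We put $s\doteq p/(2\beta)$. Symbols $c$ and $C$ denote positive constants
which depend only on $p,\beta,L,c_0$ and $\ell$, and may change from line to
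line. We write $u\asymp v$ if $cv\le u\le Cv$. The metric $d^\beta$ satisfies A3
with exponent $p/\beta$. Therefore, {\em in all proofs outside Section 4 we
assume that $\beta=1$ and $p=2s$.}

\subsection{Recursive Schemes}

Recursion \eqref{eq:source} depends only on the products $w_n=a_nk_n$.

\begin{definition}[scheme]
A scheme is a sequence $w=(w_n)_{n\in\NN}$ of deterministic measurable
functions $w_n:\BX\times\BX\to[0,1]$ with $w_1\equiv1$. Its gains are
$\gamma_n\doteq\sup_{x,z}w_n(x,z)$, and its estimates are
\begin{equation}
\mu_n(x)\doteq\big(1-w_n(x,X_n)\big)\,\mu_{n-1}(x)+w_n(x,X_n)\,\ell(\cdot,Y_n),
\end{equation}
with $\mu_0\doteq0$. Its worst-case risk is
\begin{equation}
R_n=R_n(w)\doteq\sup_{Q\in\CD}\ \EE\int_\BX\norm{\mu_n(x)-\mu_*(x)}_\CG^2\dd\QX(x).
\end{equation}
\end{definition}

No symmetry, locality or monotonicity is required. We have
$\mu_n(x)=\sum_{i\le n}W_{n,i}(x)\,\ell(\cdot,Y_i)$ with the probability weights
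\begin{equation}
W_{n,i}(x)\doteq w_i(x,X_i)\prod_{l=i+1}^n\big(1-w_l(x,X_l)\big).
\end{equation}
In particular, $R_n\le4$.

\subsection{Bias and Variance of a Scheme}

For inputs with distribution $P$, let $q_i(x)\doteq\int w_i(x,z)\dd P(z)$ and
\begin{equation}
v_n(x)\doteq\sum_{i=1}^n\EE\big[W_{n,i}^2(x)\big],\qquad
\pi_n(x,A)\doteq\sum_{i=1}^n\EE\big[W_{n,i}(x)\,\BI(X_i\in A)\big].
\end{equation}
By independence,
\begin{equation}\label{eq:pi}
\pi_n(x,A)=\sum_{i=1}^n\int_Aw_i(x,z)\dd P(z)\prod_{l=i+1}^n\big(1-q_l(x)\big).
\end{equation}
Thus, if point $x$ ``accepts'' each input $X_i$ independently with probability
$w_i(x,X_i)$, then $\pi_n(x,\cdot)$ is the distribution of the last input
accepted up to time $n$. The next lemma uses the standard device of bump
functions with random signs, cf.\ \citep[Chapter 3]{gyorfi2002}.

\begin{lemma}\label{lem:bv}
For every scheme, every probability measure $P$ on $S$ and every $h\in(0,1]$,
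\begin{equation}
\int v_n\dd P\le CR_n\qquad\text{and}\qquad
h^2\int\pi_n\big(x,B(x,h)^c\big)^2\dd P(x)\le CR_n.
\end{equation}
\end{lemma}

\begin{proof}
Choose $y_\pm$ with $\Delta\doteq(\ell(\cdot,y_+)-\ell(\cdot,y_-))/2\ne0$. Let
$f:\BX\to[-1,1]$ have Lipschitz constant at most $L/\norm{\Delta}_\CG$. Let
$X$ have distribution $P$, and let $Y=y_\pm$ with conditional probabilities
$(1\pm f(X))/2$. Then $\mu_*$ is a constant plus $f\Delta$, so this
distribution is in $\CD$. For $f=0$ its risk is
$\norm{\Delta}_\CG^2\int v_n\dd P$, which gives the first inequality. For a
general $f$, keeping only the squared bias,
\begin{equation}\label{eq:bias}
R_n\ge\norm{\Delta}_\CG^2\int\Big(\int f(z)\,\pi_n(x,\mathrm dz)-f(x)\Big)^2\dd P(x).
\end{equation}
Let $\{z_k\}$ be a maximal subset of $S$ with mutual distances at least $h/4$,
and let $\phi_k(z)\doteq\min\{1,(2-4d(z,z_k)/h)_+\}$. The balls $B(z_k,h/8)$ are
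disjoint. Comparing $\nu$-measures shows that at most $c_0^2\,16^p$ of the
$\phi_k$ are nonzero at any point of $\BX$. Hence, for a small constant
$\kappa$, the function $f=\kappa h\sum_k\xi_k\phi_k$ is allowed in
\eqref{eq:bias} for all signs $\xi_k=\pm1$. The average of the integrand over
the signs is
\begin{equation}
\kappa^2h^2\sum_k\Big(\int\phi_k(z)\,\pi_n(x,\mathrm dz)-\phi_k(x)\Big)^2.
\end{equation}
For $x\in S$ there is a $k$ with $d(x,z_k)<h/4$. Then $\phi_k(x)=1$ and
$\phi_k$ vanishes outside $B(x,h)$, so the $k$-th term of the sum is at least
$\pi_n(x,B(x,h)^c)^2$.
\end{proof}

We will often apply the lemma to distributions which spread a small mass over
$S$ and put the rest on one point. Fix $x_0\in S$, and define
\begin{equation}
d_0\doteq(4c_0^2)^{-1/p},\qquad S_0\doteq S\setminus B(x_0,d_0),\qquad
P_m\doteq m\,\nu+(1-m)\,\delta_{x_0}\quad(0<m\le1).
\end{equation}
Then $\nu(S_0)\ge3/4$, and for $x\in S_0$ the measure $P_m$ equals $m\nu$ on
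$B(x,d_0)$.

\section{Distribution-Free Learning Curves}

We first compute the risk of the simplest schemes. Then we show that no other
scheme is better, and finally we optimize the tuning.

\subsection{The Risk of Box Schemes}

\begin{definition}[box scheme]
A box scheme has the form $w_n(x,z)=\gamma_n\,\BI(d(x,z)<h_n)$, where
$(\gamma_n)$ and $(h_n)$ are positive and nonincreasing, with
$\gamma_1=h_1=1$. Its learning rates are $a_n\doteq\gamma_nh_n^p$.
\end{definition}

This is recursion \eqref{eq:source} with $k_n(x,z)=h_n^{-p}\,\BI(d(x,z)<h_n)$.

\begin{theorem}\label{thm:box}
Assume A1--A3. For every box scheme and every $n\in\NN$,
\begin{equation}\label{eq:formula}
R_n\ \asymp\ \Phi_n\doteq\max_{1\le j\le n}\
\frac{\gamma_j+h_j^{2\beta}}{1+\sum_{i=j+1}^na_i}.
\end{equation}
\end{theorem}

The numerator is the variance plus the squared bias of the smoother used at
time $j$. The reciprocal of the denominator is the probability of the set of
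inputs which, in the worst case, still have essentially the same estimate as
at time $j$. The constants do not depend on the scheme. The following lemma of
Vitali type lets us combine the contributions of the different times without
losing a logarithmic factor.

\begin{lemma}\label{lem:cover}
Let $P$ be a probability measure on $\BX$, let $t>0$ and
$0<\rho_0\le\dots\le\rho_N\le1$. The sets
$E_b\doteq\{x:4^bP(B(x,\rho_b))\le t\rho_b^p\}$ satisfy
$\sum_{b=0}^N4^bP(E_b)\le Ct$.
\end{lemma}

\begin{proof}
Go through $b=N,N-1,\dots,0$. While some $x\in E_b$ is not covered by the balls
selected so far, select $B(x,\rho_b)$. Denote the selected balls by
$B_k=B(x_k,\rho_{b_k})$. The radii do not increase and every center lies
outside the earlier balls, so the balls $B(x_k,\rho_{b_k}/2)$ are disjoint.
Summing their $\lambda$-measures gives $\sum_k\rho_{b_k}^p\le2^pc_0$; in
particular, the procedure stops. Set $E_b$ is covered by the balls with
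$b_k\ge b$, hence
\begin{equation*}
\sum_b4^bP(E_b)\le\frac43\sum_k4^{b_k}P(B_k)
\le\frac43\,t\sum_k\rho_{b_k}^p\le Ct.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Fix $n$, and let $u_j\doteq\gamma_j+h_j^2$ and $A_j\doteq1+\sum_{i=j+1}^na_i$.

{\em Upper bound.} Let $Q\in\CD$, $q_i(x)=\gamma_i\QX(B(x,h_i))$ and
$e_i(x)\doteq\EE\norm{\mu_i(x)-\mu_*(x)}_\CG^2$. If $X_i\notin B(x,h_i)$, the
estimate at $x$ does not change. Otherwise, $\mu_i(x)-\mu_*(x)$ equals
\begin{equation*}
(1-\gamma_i)\big(\mu_{i-1}(x)-\mu_*(x)\big)+\gamma_i\big(\mu_*(X_i)-\mu_*(x)\big)
+\gamma_i\big(\ell(\cdot,Y_i)-\mu_*(X_i)\big).
\end{equation*}
Given $X_i$ and the past, the last term is centered, with second moment at most
$\gamma_i^2$. The convexity of the squared norm, applied to the first two
terms, yields
\begin{equation}
e_i(x)\le\big(1-q_i(x)\big)e_{i-1}(x)+q_i(x)\big(L^2h_i^2+\gamma_i\big).
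\end{equation}
Let $J(x)$ be the index of the last success in $n$ independent trials with
success probabilities $q_i(x)$; note that $q_1(x)=1$. Iterating the inequality
gives $e_n(x)\le C\,\EE u_{J(x)}\le C\Phi_n\,\EE A_{J(x)}$. It remains to show
that $\int\EE A_{J(x)}\dd\QX(x)\le C$. We have
\begin{equation}\label{eq:AJ}
\EE A_{J(x)}\le4+\sum_b4^{b+2}\,\PP\big(A_{J(x)}\ge4^{b+1}\big),
\end{equation}
where the sum is over the integers $b\ge0$ with $4^{b+1}\le A_1$. For these
$b$, let $I_b\doteq\{i\le n:4^b\le A_i<4^{b+1}\}$. Since $A_i$ decreases to
$A_n=1$ in steps $a_i\le1$, we have
$\sum_{i\in I_b}a_i\ge4^{b+1}-4^b-1\ge4^b$. If $A_{J(x)}\ge4^{b+1}$, then all
trials in $I_b$ fail. With $\theta_i(x)\doteq\QX(B(x,h_i))/h_i^p$, Jensen's
inequality gives
\begin{equation}
\PP\big(A_{J(x)}\ge4^{b+1}\big)\le\exp\Big(-\sum_{i\in I_b}a_i\theta_i(x)\Big)
\le\frac{\sum_{i\in I_b}a_i\exp(-4^b\theta_i(x))}{\sum_{i\in I_b}a_i}.
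\end{equation}
Therefore, the $\QX$-integral of the left hand side is at most
$\int\exp(-4^b\theta_{i_b})\dd\QX$ for some $i_b\in I_b$. The radii $h_{i_b}$
are nondecreasing in $b$, so by Lemma \ref{lem:cover}
\begin{equation}
\sum_b4^b\!\int\exp(-4^b\theta_{i_b})\dd\QX
=\int_0^\infty\!e^{-t}\sum_b4^b\,\QX\big(4^b\theta_{i_b}\le t\big)\dd t\le C.
\end{equation}
Together with \eqref{eq:AJ}, this proves $R_n\le C\Phi_n$.

{\em Lower bound.} Fix $j\le n$, and use $P_m$ with $m\doteq1/(4c_0A_j)$. Let
$x\in S_0$ and $B\doteq B(x,d_0h_j)$. For $i\le j$ we have
$P_m(B)\le mh_j^p/(4c_0)\le P_m(B(x,h_i))/4$, so these indices contribute at
most $1/4$ to $\pi_n(x,B)$ in \eqref{eq:pi}. An index $i>j$ contributes at most
$\gamma_iP_m(B\cap B(x,h_i))\le mc_0a_i$, and these terms also sum to at most
$1/4$. Thus $\pi_n(x,B^c)\ge1/2$ on $S_0$, and Lemma \ref{lem:bv} gives
$R_n\ge c\,mh_j^2$.

It remains to prove that $R_n\ge c\,m\gamma_j$. If $h_j>d_0$, this follows from
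the previous bound. Otherwise, $\sum_{i=j+1}^nq_i(x)\le1/4$ for $x\in S_0$. We
have $v_1=1$ and
\begin{equation}
v_i(x)=\big(1-(2-\gamma_i)q_i(x)\big)\,v_{i-1}(x)+\gamma_iq_i(x),
\end{equation}
which is a convex combination of $v_{i-1}(x)$ and $\gamma_i/(2-\gamma_i)$. Hence
$v_j(x)\ge\gamma_j/2$, and
$v_n(x)\ge v_j(x)\big(1-2\sum_{i=j+1}^nq_i(x)\big)\ge\gamma_j/4$ on $S_0$.
Lemma \ref{lem:bv} completes the proof.
\end{proof}

\subsection{Optimality of Box Schemes}

One could hope to improve on \eqref{eq:formula} with more elaborate smoothers.
They might have heavy tails, mix several bandwidths, or let different regions
take turns at making large steps. Our main theorem shows that none of this
helps.

\begin{theorem}\label{thm:complete}
Assume A1--A3. For every scheme $w$ there is a box scheme $w^*$ with
$\gamma_n=h_n^{2\beta}$ such that
\begin{equation}
R_n(w^*)\le C\,\sup_{i\ge n}R_i(w)\qquad\text{for all }n\in\NN.
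\end{equation}
Consequently, a positive nonincreasing sequence $(\eps_n)$ satisfies
$R_n(w)=O(\eps_n)$ for some scheme $w$ if and only if there is a sequence
$1=g_1\ge g_2\ge\dots>0$ such that
\begin{equation}
\max_{1\le j\le n}\ \frac{g_j}{1+\sum_{i=j+1}^ng_i^{1+s}}=O(\eps_n).
\end{equation}
\end{theorem}

The proof measures the size of step $i$ at point $x$ by
\begin{equation}
\bar w_i(x)\doteq\int w_i(x,z)\dd\nu(z).
\end{equation}
For a box scheme with $\gamma_i=h_i^{2\beta}=g_i$ it is of order $g_i^{1+s}$.
Lemma \ref{lem:work} says that a small final risk requires a large total size,
even if we count only the steps below a given threshold. Lemma \ref{lem:budget}
says that the steps must be small on average while the risk stays small.

\begin{lemma}\label{lem:work}
There is a constant $K\ge1$ such that for every scheme with $R_n\le4\eps$ and
every $\eta\in[K\eps,1]$,
\begin{equation}
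\sum_{i=1}^n\int\bar w_i\,\BI\big(\bar w_i\le\eta^{1+s}\big)\dd\nu\ \ge\ \frac{\eta}{2K\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Use $P_m$ with $m\doteq K\eps/\eta$, and let $h\doteq d_0\sqrt\eta$. Fix
$x\in S_0$ and put $B\doteq B(x,h)$, so that $P_m(B)\le m\eta^s$. Let
$\omega_i\doteq\EE[W_{n,i}(x)\BI(X_i\in B)]$. We bound
$\pi_n(x,B)=\sum_i\omega_i$ by splitting the indices into three groups.

Let $j$ be the largest index with $m\sum_{i=j}^n\bar w_i(x)\ge2$, and let $j=1$
if there is none. In both cases $m\sum_{i=j}^n\bar w_i(x)\le3$. First, if
$j>1$, then $q_i\ge m\bar w_i$ implies
$\sum_{i<j}\omega_i\le\prod_{i=j}^n(1-q_i(x))\le e^{-2}$. Second, if $i\ge j$ and
$\bar w_i(x)>\eta^{1+s}$, then by the Cauchy--Schwarz inequality
\begin{equation}
\omega_i^2\le m\eta^s\,\EE\big[W_{n,i}^2(x)\big]
\le\frac{m\bar w_i(x)}{\eta}\,\EE\big[W_{n,i}^2(x)\big].
\end{equation}
By the same inequality, these $\omega_i$ sum to at most $\sqrt{3v_n(x)/\eta}$.
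For the remaining indices we use $\omega_i\le m\bar w_i(x)$. Altogether,
\begin{equation}
1-e^{-2}\le\pi_n(x,B^c)+\sqrt{3v_n(x)/\eta}
+m\sum_{i=1}^n\bar w_i(x)\,\BI\big(\bar w_i(x)\le\eta^{1+s}\big).
\end{equation}
Integrate over $S_0$ with respect to $\nu$. Since $\nu\le P_m/m$,
Lemma \ref{lem:bv} bounds the integrals of the first two terms on the right by
$C\sqrt{\eps/(m\eta)}=C/\sqrt K$. As $\frac34(1-e^{-2})>\frac12$, the integral
of the last term is at least $1/2$ if $K$ is large enough.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $\eps\in(0,1]$ and let $I\subset\NN$ be a finite interval. If a scheme
satisfies $R_i\le4\eps$ for all $i\in I$, then
\begin{equation}
\sum_{i\in I}\int\bar w_i\dd\nu\ \le\ C\Big(1+\eps^s\sum_{i\in I}t_i\Big)
\end{equation}
holds both with $t_i=\eps$ and with $t_i=\gamma_i$.
\end{lemma}

This is the most delicate step. Under a fixed input distribution, a few points
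at a time could make very large steps without much effect on the risk. We
therefore test the scheme at each time with a different distribution, which
favors the points whose estimates have recently moved fast. The proof is in
Appendix A.

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $\eps_n\doteq\frac14\sup_{i\ge n}R_i(w)\le1$. This sequence is
nonincreasing, and it is positive by Lemma \ref{lem:bv}, since $v_n\ge1/n$. For
$\eta\in[\eps_n,1]$, at most $1+\log_2(\eta/\eps_n)$ of the intervals
$\{i\le n:2^{-k-1}\eta<\eps_i\le2^{-k}\eta\}$, $k\ge0$, are nonempty. Applying
Lemma \ref{lem:budget} to each of them gives
\begin{equation}\label{eq:dyadic}
\sum_{i\le n:\,\eps_i\le\eta}\int\bar w_i\dd\nu\ \le\
C\Big(1+\log\frac{\eta}{\eps_n}+\sum_{i\le n:\,\eps_i\le\eta}\eps_i^s\,t_i\Big),
\end{equation}
both with $t_i=\eps_i$ and with $t_i=\gamma_i$.

We attach to each step a distribution of ``equivalent gains''. Let $U$ have
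distribution $\nu$, and let
$\Gamma_i\doteq\min\{\bar w_i(U)^{1/(1+s)},\eps_i\}$. Let $\Lambda_i$ be the
average of the distribution of $\Gamma_i$ and the point mass at $\eps_i$. It is
a probability measure on $[0,\eps_i]$. Define
\begin{equation}
V_n(\eta)\doteq\sum_{i=1}^n\int_{[0,\eta]}u^{1+s}\dd\Lambda_i(u).
\end{equation}
We claim that
\begin{equation}\label{eq:V}
\eta/\eps_n\le C\big(1+V_n(\eta)\big)\qquad\text{for all }\eta\in(0,1].
\end{equation}
This is clear for $\eta<K\eps_n$. Otherwise, consider the sum in
Lemma \ref{lem:work}. A term with $\eps_i>\eta$ equals
$\EE[\Gamma_i^{1+s}\BI(\Gamma_i\le\eta)]$, so these terms sum to at most
$2V_n(\eta)$. The other terms are bounded by \eqref{eq:dyadic} with
$t_i=\eps_i$. Hence $\eta/\eps_n\le C(1+\log(\eta/\eps_n)+V_n(\eta))$, and the
logarithm can be absorbed into the left hand side. This proves \eqref{eq:V}.

The box scheme is obtained by sorting the equivalent gains in decreasing order.
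Let $F(t)\doteq\sum_{i\ge1}\Lambda_i((t,\infty))\in[0,\infty]$, and define
\begin{equation}
g_1\doteq1,\qquad g_j\doteq\sup\{t>0:F(t)\ge j\}\quad(j\ge2).
\end{equation}
We have $g_j>0$, since $F(t)\ge\frac12\#\{i:\eps_i>t\}\to\infty$ as $t\to0$. For
$j\ge2$ we have $g_j\le\eps_j\le1$, since $F(\eps_j)\le j-1$. The sequence
$(g_j)$ is nonincreasing. Let $w^*$ be the box scheme with
$\gamma_j=h_j^2=g_j$. By Theorem \ref{thm:box}, it suffices to prove that
\begin{equation}\label{eq:goal}
g_j\le C\eps_n\Big(1+\sum_{i=j+1}^ng_i^{1+s}\Big)\qquad\text{for all }j\le n.
\end{equation}
Let $\eta\doteq g_j/2$. We may assume that $\eta\ge\eps_n$. Then the measures
$\Lambda_i$ with $i>n$ have no mass above $\eta$, so
$\sum_{i\le n}\Lambda_i((\eta,\infty))=F(\eta)\ge j-1$. Moreover, $i\le F(t)$
implies $g_i\ge t$. Therefore, for $0<t<\eta$,
\begin{equation}
\sum_{i=1}^n\Lambda_i\big((t,\eta]\big)\le\min\{n,F(t)\}-(j-1)
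\le2+\#\{i:j<i\le n,\ g_i\ge t\}.
\end{equation}
Multiplying by $(1+s)t^s$ and integrating over $(0,\eta)$ yields
$V_n(\eta)\le2+\sum_{i=j+1}^ng_i^{1+s}$. Thus \eqref{eq:goal} follows from
\eqref{eq:V}. The second statement of the theorem follows from the first one
and Theorem \ref{thm:box}.
\end{proof}

\subsection{Optimal Rates of Convergence}

We now derive the rates listed in the introduction. Let
\begin{equation}
\alpha_*\doteq\frac{2\beta}{4\beta+p}=\frac1{2+s}\qquad\text{and}\qquad
\alpha_0\doteq\frac{\beta}{2\beta+p}=\frac1{2+2s}.
\end{equation}

\begin{theorem}\label{thm:rates}
Assume A1--A3. Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For $0<\alpha\le\alpha_*$, the box scheme with $a_n=n^{\alpha-1}$ and
$h_n=n^{-\alpha/(2\beta)}$ has $R_n\asymp n^{-\alpha}$. Its gains are square
summable if $\alpha<\alpha_0$.
\item Every scheme satisfies $\limsup_{n\to\infty}n^{\alpha_*}R_n\ge c$.
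\item Every scheme with $\sum_n\gamma_n^2<\infty$ satisfies
$\limsup_{n\to\infty}n^{\alpha_0}R_n=\infty$.
\item For every $N\in\NN$ we have $\inf_wR_N(w)\asymp N^{-2\beta/(2\beta+p)}$,
and a box scheme attains this order.
\item For $0<\chi<1$, the box scheme with $a_n=1/n$ and $h_n^p=n^{-\chi}$ has
$R_n\asymp1/\log(n+1)$, where the constants may also depend on $\chi$.
\end{enumerate}
\end{theorem}

By $(i)$ and $(ii)$, the optimal rate for a stream is $n^{-\alpha_*}$. The
stepsize conditions in \citep{tamas2024} imply that the gains are square
summable. By $(iii)$, they limit the exponent to half of the one in $(iv)$,
whatever smoothers are used. The tuning in the corollaries of that paper is the
one in $(v)$, with $\chi<1/2$.

\begin{proof}
$(i)$ Here $\gamma_n=n^{\alpha(1+s)-1}\le n^{-\alpha}=h_n^2$, and $(\gamma_n)$ is
square summable if $\alpha<\alpha_0$. For $j\le n/2$ the denominator in
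\eqref{eq:formula} is at least $n^\alpha/2$. For $j>n/2$ the numerator is at
most $4n^{-\alpha}$. The lower bound is given by $j=n$.

$(ii)$ Let $\eps_n\doteq\frac14\sup_{i\ge n}R_i$. We combine
Lemma \ref{lem:work} and \eqref{eq:dyadic} at $\eta=1$ and absorb the logarithm,
as in the proof of \eqref{eq:V}. This gives
\begin{equation}\label{eq:law}
\frac1{\eps_n}\le C\Big(1+\sum_{i=1}^n\eps_i^{1+s}\Big)\qquad\text{and}\qquad
\frac1{\eps_n}\le C\Big(1+\sum_{i=1}^n\gamma_i\,\eps_i^s\Big).
\end{equation}
If $\limsup n^{\alpha_*}R_n<D$, then $\eps_n\le Dn^{-\alpha_*}$ for large $n$.
Since $1-(1+s)\alpha_*=\alpha_*$, the first inequality yields
$n^{\alpha_*}/D\le O(1)+CD^{1+s}n^{\alpha_*}$. Hence $D^{2+s}\ge1/C$.

$(iii)$ Suppose that $R_n=O(n^{-\alpha_0})$, so that also
$\eps_n=O(n^{-\alpha_0})$. We have $1/2-s\alpha_0=\alpha_0$. By the
Cauchy--Schwarz inequality, for every fixed $k$,
\begin{equation}
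\sum_{i=k}^n\gamma_i\,i^{-s\alpha_0}\le C\,n^{\alpha_0}\Big(\sum_{i\ge k}\gamma_i^2\Big)^{1/2}.
\end{equation}
Thus the second inequality in \eqref{eq:law} gives $1/\eps_n=o(n^{\alpha_0})$,
which is a contradiction.

$(iv)$ For the lower bound, let $\eps\doteq R_N/4$. Either $K\eps>1$, or
Lemma \ref{lem:work} with $\eta=K\eps$ gives $N(K\eps)^{1+s}\ge1/2$. For the
upper bound, let $\eps\doteq N^{-1/(1+s)}$ and
\begin{equation}\label{eq:horizon}
\gamma_i=h_i^{2\beta}=g_i\doteq\min\big\{1,(\eps\,i)^{-1/s}\big\}.
\end{equation}
We show that each ratio in \eqref{eq:formula}, with $n=N$, is at most $C\eps$.
Let $j_0\doteq\lceil1/\eps\rceil\le N$. If $j>N/2$, then $g_j\le2^{1/s}\eps$. If
$j_0\le j\le N/2$, then
$\sum_{i=j+1}^{2j}g_i^{1+s}\ge c\,jg_j^{1+s}=c\,g_j/\eps$. If $j<j_0$, then the
ratio is at most $2^{1/s}$ times the ratio at $j_0$, because
$g_{j_0}\ge2^{-1/s}$.

$(v)$ The lower bound is given by $j=1$. For $j\le\sqrt n$ the denominator in
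\eqref{eq:formula} is at least $c\log(n+1)$, and for $j>\sqrt n$ the numerator
is at most twice a fixed negative power of $n$.
\end{proof}

\begin{remark}
A step with $w_n\equiv1$ restarts the recursion. Running the schemes
\eqref{eq:horizon} for $N=1,2,4,\dots$ one after another attains the order in
$(iv)$ at the end of each run, at the price of a large risk after each restart.
Thus the upper limit in $(ii)$ cannot be replaced by a lower limit. Since
$\Phi_n$ is nonincreasing in $n$, the same example and $(ii)$ show that the
supremum in Theorem \ref{thm:complete} cannot be omitted.
\end{remark}

The gains $n^{-\alpha_*}$ of the optimal scheme are not square summable.
Nevertheless, the scheme is strongly consistent on $\CD$. The next result is
proved in Appendix B.

\begin{proposition}\label{prop:strong}
Assume A1--A3, and let $Q\in\CD$. For the box scheme with
$\gamma_n=h_n^{2\beta}=n^{-\alpha_*}$, almost surely
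\begin{equation}
\int_\BX\norm{\mu_n(x)-\mu_*(x)}_\CG^2\dd\QX(x)=O\big(n^{-\alpha_*}\log n\big).
\end{equation}
\end{proposition}

\section{Illustrative Applications}

We consider compact versions of the three types of input spaces studied by
\citet{tamas2024}. In each case we assume A1 and A2, and rescale the metric so
that the diameter is less than $1$.

\subsection{Euclidean Spaces}

A cube in $\RR^p$ satisfies A3 with $\lambda=\nu$ the uniform distribution. For
Lipschitz maps, the optimal tuning for a stream is
\begin{equation}
a_n=n^{-(p+2)/(p+4)},\qquad h_n=n^{-1/(p+4)},
\end{equation}
and its risk is of order $n^{-2/(p+4)}$. This is the batch rate in dimension
$p+2$. On an interval, the four rows of the table in Section 1 become
$n^{-2/3}$, $n^{-2/5}$, any exponent below $1/3$, and $1/\log n$. The linear
kernel on $\BY=[-1,1]$ satisfies A2, so these statements include R\'ev\'esz's
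recursion for real-valued regression with bounded outputs.

\subsection{Riemannian Manifolds}

On a compact connected $p$-dimensional Riemannian manifold, the volume of a
geodesic ball of radius $r\le1$ is comparable to $r^p$, uniformly in the center.
Hence A3 holds with $\lambda=\nu$ the normalized volume, and all results of
Section 3 apply with the intrinsic dimension $p$. In particular, smoothers
adapted to the geometry, such as heat kernels, improve the nonincreasing
worst-case guarantees of geodesic balls by at most a constant factor.

\subsection{Compact Subset of a Hilbert Space}

Let $\psi\in W^{1,2}(\RR)$ be nonzero, $m\in\NN$ and $M>0$. Following
\citet{tamas2024}, let $\mathcal M\subset L_2(\RR)$ be the image of
$[-M,M]^{2m}$ under the map
\begin{equation}
\Psi(b,x)\doteq\sum_{j=1}^mb_j\,\psi(\cdot-x_j).
\end{equation}
This map is not injective, and it degenerates where two knots coincide or a
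coefficient vanishes. For this reason, A3 allows two different measures.

\begin{corollary}
Space $\mathcal M$ with the rescaled $L_2$ metric satisfies A3 with $p=2m$.
Hence, the optimal rate of the recursion is $n^{-\beta/(2\beta+m)}$ for a
stream, and $n^{-\beta/(\beta+m)}$ for a known sample size.
\end{corollary}

\begin{proof}
Map $\Psi$ is continuously differentiable, with partial derivatives
$\psi(\cdot-x_j)$ and $-b_j\psi'(\cdot-x_j)$. So it is Lipschitz on the cube,
$\mathcal M$ is compact, and the image of the uniform distribution can serve as
$\lambda$. Take an interior point with distinct $x_j$ and nonzero $b_j$. If a
linear combination of the partial derivatives at this point vanishes, then
taking Fourier transforms gives
\begin{equation}
\widehat\psi(\omega)\sum_{j=1}^m(u_j-\mathrm i\,\omega\,b_ju_j')\,e^{-\mathrm i\omega x_j}=0
\quad\text{for almost all }\omega,
\end{equation}
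where $u_j,u_j'$ are the coefficients. The sum is an entire function which
vanishes on a set of positive measure, so it is identically zero. As the $x_j$
are distinct, all coefficients are zero. Thus the differential is injective,
and $\Psi$ is bi-Lipschitz on a small cube around the point. The image of the
uniform distribution on this cube can serve as $\nu$. The rates follow from
Theorem \ref{thm:rates}.
\end{proof}

\section{Discussion}

We have determined, up to constant factors, which nonincreasing
distribution-free guarantees the recursive conditional kernel mean estimator
can offer on H\"older classes. Its tuning reduces to one monotone sequence:
the box smoother suffices, and the gain should equal the $2\beta$-th power of
the bandwidth. If the risk is to stay below $\eps$, the average size of a step
is at most of order $\eps^{1+s}$. A part of the input distribution with mass of
order $\eps$ still has to be learned, which takes about $\eps^{-2-s}$ such
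steps, compared with the $\eps^{-1-s}$ observations needed by a batch method.

Our lower bounds concern weights in $[0,1]$ that are fixed in advance, and the
least favorable distribution may depend on the sample size. They do not apply
to all streaming methods. In particular, they do not cover averaged iterates
\citep{mokkadem2009}, or methods that keep track of local sample counts, which
can be nearly minimax at all times \citep{kpotufe2013}. We have not treated
sharp constants, signed smoothers or smoothness above $\beta=1$.

\appendix

\section*{Appendix A.}

This appendix contains the proof of Lemma \ref{lem:budget}.

\begin{proof}
Fix one of the two choices of $(t_i)$. We call $t(I')\doteq\sum_{i\in I'}t_i$
the {\em duration} of an interval $I'\subseteq I$.

\medskip\noindent{\em Step 1: a bound for single pairs.} We show that there is
a constant $C_1$ such that
\begin{equation}\label{eq:pair}
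\sum_{i\in I'}w_i(x,z)\le C_1\big(1+t(I')\big)
\end{equation}
for all $x,z\in S$, possibly equal, and all intervals $I'\subseteq I$. This is
trivial for $t_i=\gamma_i$. For $t_i=\eps$, use $P=(\delta_x+\delta_z)/2$. Then
$q_i(x)\ge w_i(x,z)/2$, and Lemma \ref{lem:bv} gives $v_n(x)\le C'\eps$ for
$n\in I$. For an interval $I''\subseteq I$ with right endpoint $n$,
\begin{equation}
1-\prod_{i\in I''}\big(1-q_i(x)\big)=\sum_{i\in I''}\EE\big[W_{n,i}(x)\big]
\le\sqrt{C'\eps\,|I''|}.
\end{equation}
If $|I''|\le1/(4C'\eps)$, the product is at least $1/2$, so
$\sum_{i\in I''}w_i(x,z)\le2\log2\le2$. The bound $2$ also holds if $|I''|=1$.
Interval $I'$ can be cut into at most $1+8C'\eps|I'|$ intervals of these two
kinds, which proves \eqref{eq:pair}.

\medskip
Let $h\doteq\sqrt{K'\eps}$, where $K'$ is a large constant chosen in Step 2,
and let $M\doteq\lfloor1/(4c_0h^p)\rfloor$. If $M<2$, then $\eps^s$ is bounded
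below by a constant, and the lemma follows by integrating \eqref{eq:pair}. So
assume that $M\ge2$, which implies $h<1$. Let $Z\subset S$ be a set of at most
$M$ points with mutual distances at least $h$. For $x\in Z$ define
\begin{equation}
f_i(x)\doteq\frac1M\sum_{z\in Z\setminus\{x\}}w_i(x,z)\ \le\ \gamma_i\ \le\ 1.
\end{equation}
We call an interval $I'\subseteq I$ {\em full} for $x$ if
$\sum_{i\in I'}f_i(x)\ge1$. For both choices of $(t_i)$, the duration of a full
interval is positive and at least $\max_{i\in I}t_i$. For $n\in I$, let
$\tau_n(x)$ be the duration of the shortest interval that ends at $n$ and is
full for $x$. If there is none, let $\tau_n(x)\doteq\infty$.

\medskip\noindent{\em Step 2: few points move fast at the same time.} We show
that
\begin{equation}\label{eq:harmonic}
\Sigma_n\doteq\sum_{x\in Z}\frac1{\tau_n(x)}\le1\qquad\text{for all }n\in I.
\end{equation}
Suppose that $\Sigma_n>1$. Then $|Z|\ge2$. Consider the input distribution
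\begin{equation}
P(\{x\})\doteq\frac1{2|Z|}+\frac1{2\,\Sigma_n\tau_n(x)},\qquad x\in Z.
\end{equation}
Let $Z'$ be the set of points where the second term is at least $1/(4|Z|)$.
The second terms sum to $1/2$, hence $P(Z')\ge1/4$. For $x\in Z'$ we have
\begin{equation}
P(\{x\})\le\min\Big\{\frac34,\ \frac3{2\tau_n(x)}\Big\}.
\end{equation}
Fix $x\in Z'$, and let $I'$ be the interval defining $\tau_n(x)$. At step $i$,
point $x$ accepts an input equal to $x$ with probability
$o_i\doteq P(\{x\})\,w_i(x,x)\le3/4$. It accepts a different input with
probability $o_i'\doteq\sum_{z\ne x}P(\{z\})\,w_i(x,z)\ge f_i(x)/2$. We have
$\sum_{i\in I'}o_i\le3C_1$ by \eqref{eq:pair}, and $\sum_{i\in I'}o_i'\ge1/2$.
If during $I'$ there is no acceptance of the first kind and at least one of the
second kind, then the last accepted input is outside $B(x,h)$. Therefore
\begin{align}
\pi_n\big(x,B(x,h)^c\big)&\ge\prod_{i\in I'}(1-o_i)-\prod_{i\in I'}(1-o_i-o_i')\nonumber\\
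&\ge\prod_{i\in I'}(1-o_i)\,\Big(1-\prod_{i\in I'}(1-o_i')\Big)
\ge e^{-6C_1}\big(1-e^{-1/2}\big),
\end{align}
where we used $1-u\ge e^{-2u}$ for $0\le u\le3/4$. Lemma \ref{lem:bv} now gives
$K'\eps=h^2\le C\eps$, with a constant $C$ that does not depend on $K'$. We
choose $K'$ larger than this constant, and \eqref{eq:harmonic} follows.

\medskip\noindent{\em Step 3: summation over time.} Fix $x\in Z$. Starting from
the right endpoint $n_1$ of $I$, repeatedly cut off the shortest full interval,
as long as this is possible. Let $k=k(x)$ be the number of blocks obtained, and
let $T_1,\dots,T_k$ be their durations from left to right. The sum of $f_i(x)$
is less than $2$ on each block and less than $1$ on the remainder, so
\begin{equation}\label{eq:blocks}
\sum_{i\in I}f_i(x)\le2k(x)+1.
\end{equation}
Fix $1\le b<k$, and let $\sigma_n$ be the duration of the interval from the
start of block $b$ to $n$. For $n$ in block $b+1$ this interval is full, so
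$\tau_n(x)\le\sigma_n$. Moreover, $t_n\le T_b\le\sigma_{n-1}$. Hence
\begin{equation}
\frac{t_n}{\tau_n(x)}\ge\frac{t_n}{2\sigma_{n-1}}\ge\frac12\log\frac{\sigma_n}{\sigma_{n-1}}.
\end{equation}
Summing over block $b+1$ and using $1+u\ge2\sqrt u$, we get
\begin{equation}
\sum_{n\text{ in block }b+1}\frac{t_n}{\tau_n(x)}
\ge\frac12\log\Big(1+\frac{T_{b+1}}{T_b}\Big)
\ge\frac{\log2}2+\frac14\log\frac{T_{b+1}}{T_b}.
\end{equation}
The last terms telescope. If $k\ge1$, then $T_k=\tau_{n_1}(x)$, and so
$\log(T_1/T_k)\le t(I)/\tau_{n_1}(x)$. Thus
\begin{equation}
\frac{\log2}2\,\big(k(x)-1\big)\le\sum_{n\in I}\frac{t_n}{\tau_n(x)}+\frac{t(I)}{\tau_{n_1}(x)},
\end{equation}
which is trivially true for $k=0$ as well. By \eqref{eq:harmonic}, the right
hand sides sum to at most $2\,t(I)$ over $x\in Z$. With \eqref{eq:blocks} we
conclude that
\begin{equation}\label{eq:discrete}
\frac1M\sum_{\substack{x,z\in Z\\x\ne z}}w_I(x,z)\le3M+C\,t(I),
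\qquad\text{where }w_I\doteq\sum_{i\in I}w_i.
\end{equation}

\noindent{\em Step 4: averaging over $Z$.} Let $U_1,\dots,U_M$ be independent
with distribution $\nu$. Let $Z$ consist of those $U_k$ whose distance from
every $U_l$, $l\ne k$, is at least $h$. Given $U_1$ and $U_2$ with
$d(U_1,U_2)\ge h$, both belong to $Z$ with probability at least
$1-2Mc_0h^p\ge1/2$. Taking expectations in \eqref{eq:discrete} gives
\begin{equation}
\frac{M-1}2\iint_{d(x,z)\ge h}w_I(x,z)\dd\nu(x)\dd\nu(z)\le3M+C\,t(I).
\end{equation}
Since $M-1\ge M/2\ge1/(16c_0h^p)$, this integral is at most $C(1+h^p\,t(I))$.
By \eqref{eq:pair}, the integral over the pairs with $d(x,z)<h$ is at most
$c_0h^pC_1(1+t(I))$. As $h^p=(K'\eps)^s<1$, adding the two bounds proves the
lemma.
\end{proof}

\section*{Appendix B.}

For Proposition \ref{prop:strong} we use two concentration inequalities. The
first is the Chernoff bound $\PP(N\le\EE N/2)\le e^{-\EE N/8}$ for a binomial
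variable $N$. The second is a special case of \citep[Theorem 3.5]{pinelis1994}.

\begin{theorem}[Pinelis]\label{thm:pinelis}
Let $\zeta_1,\dots,\zeta_n$ be independent centered random elements of a
separable Hilbert space with $\norm{\zeta_i}\le b_i$ almost surely, where
$\sum_ib_i^2\le b^2$. Then $\PP(\norm{\sum_i\zeta_i}\ge t)\le2e^{-t^2/(2b^2)}$
for all $t>0$.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:strong}]
Let $n\ge2$ and $I\doteq\{i:n/2<i\le n\}$. For $i\in I$ we have
$\gamma_i\le2\gamma_n$ and $h_i\le2h_n$. Hence, for $\QX$-almost all $x$,
\begin{equation}\label{eq:three}
\norm{\mu_n(x)-\mu_*(x)}_\CG\le2\prod_{i\in I}\big(1-w_i(x,X_i)\big)+2Lh_n+\norm{\Xi_n(x)}_\CG,
\end{equation}
where $\Xi_n(x)\doteq\sum_{i\in I}W_{n,i}(x)\big(\ell(\cdot,Y_i)-\mu_*(X_i)\big)$.

By A3, the space can be partitioned into at most $Ch_n^{-p}\le Cn$ Borel cells
of diameter less than $h_n$. By the Chernoff bound, with probability at least
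$1-Cn^{-2}$, every cell of probability $q\ge48\log n/n$ contains at least
$nq/4$ of the inputs with indices in $I$. On such a cell the product in
\eqref{eq:three} is at most $e^{-\gamma_nnq/4}$. Since
$q\,e^{-\gamma_nnq/2}\le2/(n\gamma_n)$, on this event the integral of the
squared product is at most
\begin{equation}
Ch_n^{-p}\Big(\frac{\log n}n+\frac1{n\gamma_n}\Big)\le Cn^{-\alpha_*}.
\end{equation}

Given the inputs, the terms of $\Xi_n(x)$ are independent and centered, with
norms at most $2W_{n,i}(x)$, and $\sum_{i\in I}W_{n,i}^2(x)\le2\gamma_n$.
Theorem \ref{thm:pinelis} with $b^2=8\gamma_n$ gives
$\EE\exp\big(\norm{\Xi_n(x)}_\CG^2/(32\gamma_n)\big)\le3$. By Jensen's
inequality in $x$ and Markov's inequality,
\begin{equation}
\PP\Big(\int\norm{\Xi_n(x)}_\CG^2\dd\QX(x)>64\,\gamma_n\log n\Big)\le3n^{-2}.
\end{equation}
Since $\gamma_n=h_n^2=n^{-\alpha_*}$, the claim follows from \eqref{eq:three}
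and the Borel--Cantelli lemma.
\end{proof}

\end{document}
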